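# Limits on Lossless Compression of Correlated Private Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Talwar showed that the output of an efficient locally private randomizer with efficiently computable densities can be replaced by a pseudo-random seed, at negligible cost in privacy and utility. A client often sends several correlated reports, with one privacy guarantee $\varepsilon_1$ for each report and another, $\varepsilon$, for all of them together. We show that no general compression theorem preserves both guarantees against computationally unbounded observers.

We construct efficient randomizers with $m$ reports of $t$ bits each, for which any encoding with $o(t)$ bits per report and small constant error must raise the first guarantee to $\varepsilon-O(\log m)$ or the second to $\varepsilon+(m-1)\varepsilon_1-O(1)$. Given a pseudo-random generator, each alternative is attainable. We then study two memoized RAPPOR reports on a $k$-bit Bloom filter with two hash functions. If the loss in utility and in the full hypothesis-testing privacy guarantee is polynomially small, the messages need $\Omega(\log^2 k)$ bits, whereas $O(\log k)$ bits suffice for one report. We give a matching construction when the correlation between the reports is the reciprocal of an integer. Both lower bounds are unconditional and allow unlimited shared randomness and computation.

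## 1 Introduction

In local differential privacy (LDP), each client randomizes its data before sending it. The resulting report can be long even though it says little about the data. Feldman and Talwar [FT21] gave a general remedy. The client runs rejection sampling over the seeds of a pseudo-random generator (PRG) and sends the accepted seed. If the randomizer and its density ratios are efficiently computable, the decoded report is computationally indistinguishable from the original. The seed has essentially the original privacy guarantee, even against an unbounded observer. For RAPPOR on one-hot inputs, they obtain $O(\log k)$-bit reports from pairwise independence alone.

These results concern one report. The full RAPPOR algorithm [EPK14] stores a *permanent* randomized response and sends a fresh *instantaneous* randomization of it at every collection. This is called memoization. It gives a strong guarantee $\varepsilon_1$ against an observer of one report and a weaker guarantee $\varepsilon$ against an observer of all reports. The same two guarantees arise when a client reports to several servers that may collude.

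One can apply [FT21] to the whole tuple of reports, but the resulting seed reveals every report to anyone who receives it. We ask whether each report can have a short message of its own, with both guarantees intact.

### 1.1 Our contribution

**General randomizers.** There are two simple ways to apply [FT21] to $m$ reports (Proposition 3.6).

| Scheme | Privacy of one message | Privacy of all messages |
|---|---|---|
| Uncompressed | $\varepsilon_1$ | $\varepsilon$ |
| Repeat one seed for the whole tuple | $\varepsilon$ | $\varepsilon$ |
| Use independent seeds, and secret-share a seed that completes the first report to a tuple | $\varepsilon_1$ | $\varepsilon+(m-1)\varepsilon_1$ |

Our first result is that, in general, nothing substantially better is possible. For every $m\ge2$, and for arbitrarily large constants $\varepsilon_1$ and $\varepsilon-\varepsilon_1$, we construct a family of randomizers with $t$-bit reports that meets the efficiency assumptions of [FT21]. Suppose an encoding has $o(t)$-bit messages, error at most $1/(16m)$ on certain efficient tests, and guarantees $\varepsilon_1'$ and $\varepsilon'$. Then
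$$\varepsilon_1'\ge\varepsilon-O(\log m)\qquad\text{or}\qquad \varepsilon'\ge\varepsilon+(m-1)\varepsilon_1-O(1).$$
For two reports with $\varepsilon-\varepsilon_1\ge 9$, keeping both original guarantees takes $t-O(\varepsilon_1)$ bits per report. These statements follow from Theorem 3.4. They hold even if the encoding is only approximately private, and even if the recipient of all messages uses an unrelated decoder.

When messages are decoded separately, a memoized variant of the example forces the first alternative (Corollary 3.5). Compression then removes all but an additive constant of the protection supplied by the instantaneous step.

**RAPPOR.** Our second result concerns RAPPOR itself, with two hash functions, fixed noise parameters and separately decoded reports. We call an encoding $\gamma$-lossless if two conditions hold up to error $\gamma$. Marginals on three coordinates are preserved, and neither one message nor both make it easier to distinguish two inputs, under any prior. The second condition is stronger than preserving the two numbers $\varepsilon_1$ and $\varepsilon$.

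Let $\theta$ be the correlation of the two reports at a coordinate where the Bloom filter is zero. Theorem 4.5 shows that a $\gamma$-lossless encoding needs
$$\frac{n^2}{4\log(1/\theta)}-O(n\log n)\ \text{ bits per message},\qquad n=\log\min\{k,\gamma^{-1/2}\}.$$
When $1/\theta$ is an integer, Theorem 4.8 gives an explicit encoding with $O(\log^2(k/\gamma))$ bits. For these parameters and $\gamma=k^{-\Theta(1)}$, the optimal length is therefore $\Theta(\log^2k)$. The noise parameters of the running example in [EPK14] give $\theta=1/21$.

The lower bound has two steps. First, privacy forces the noise in either report to be nearly pairwise independent, even conditioned on the other message. Second, we run a random walk that alternately resamples each message given the other. Each of its last $\Omega(n)$ steps contributes $\Omega(n)$ bits of entropy to the final message.

### 1.2 Related Work

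General methods for compressing one private report appear in [MS06, BS15, BNS19, FT21, SCB+22, LCÖL24]. Applied to a tuple, they protect the message as a whole. Our results are consistent with these theorems and show that they cannot be extended to preserve the privacy of the parts as well.

The closest lower bound we know is due to Bang and Lee [BL26]. They consider one RAPPOR report with a fixed number of marked positions, at least two, and free shared randomness. They show that exact simulation takes $\Theta(\log k)$ bits if the transcript may reveal nothing beyond the report. They also identify the difference between one and two marks, and derive moment identities from their requirement. Our Lemma 4.3 is an approximate, conditional counterpart of those identities. The quadratic bound comes from iterating it between two messages. Hashing before memoization [APPG23] gives short longitudinal reports, but changes the mechanism.

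Compression of correlated randomness is studied in cryptography [GI99]. Boyle et al. [BCG+19] show that the natural simulation-based definition of a pseudorandom correlation generator cannot be met in general. Theorem 3.4 requires no simulation, permits substantial leakage and allows joint decoding. On the other hand, our bounds concern statistical privacy, as in [FT21], and do not rule out encodings whose individual messages are only computationally private.

We use several known ideas. Section 3 combines local hashing [WBLJ17] with Ramanujan graphs [LPS88]. Sparsity of small subgraphs is a standard obstruction to extracting common information [CMR+02]. Entropy increments of random walks go back to [KV83]; see also [BDKY15]. Our RAPPOR encoding combines PI-RAPPOR [FT21] with the idea of the short code [BGH+15], in which products of affine functions replace independent noise.

## 2 Preliminaries

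All probability spaces are finite, $\log$ has base two, and $\mathrm{TV}$ denotes total variation distance. We treat uniform sampling from a finite set as exact.

**Definition 2.1** ([EFM+20]). A randomizer $\mathcal R$ is *deletion $(\varepsilon,\delta)$-DP* if there is a reference distribution $\rho$ such that, for every input $x$ and event $E$,
$$e^{-\varepsilon}(\rho(E)-\delta)\le\Pr[\mathcal R(x)\in E]\le e^\varepsilon\rho(E)+\delta .$$
We omit $\delta$ when it is zero.

Replacement DP implies deletion DP with the same parameters, so lower bounds for deletion-private encodings also apply to replacement-private ones.

An *$m$-report randomizer* outputs a tuple $(y_1,\dots,y_m)$. Its *views* are the individual reports and the whole tuple.

**Definition 2.2.** An *$\ell$-bit encoding* is a randomized map $x\mapsto(\omega,s_1,\dots,s_m)$ with $s_i\in\{0,1\}^\ell$, where the law of the shared randomness $\omega$ does not depend on $x$. Its *single views* are the pairs $(\omega,s_i)$, and its *joint view* is the entire output. A decoder $D_i$ maps the $i$-th single view to a report, and a decoder $D$ maps the joint view to a tuple. Decoding is *separate* if $D=(D_1,\dots,D_m)$.

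Decoders may be assumed deterministic. Their coins can be appended to $\omega$ without affecting privacy.

## 3 Correlated Local Randomizers

In our example, two reports are the endpoints of an edge whose color is private. In the whole graph, an endpoint says nothing about the color. In any small subgraph, one of the endpoints narrows it to a short list.

We use the following theorem of Lubotzky, Phillips and Sarnak [LPS88]. Let $p,q\equiv1\pmod 4$ be primes such that $q\ge p^4$ and $p$ is a quadratic non-residue modulo $q$. Then there is an explicit $(p+1)$-regular bipartite Cayley graph of $\mathrm{PGL}_2(\mathbb F_q)$ with $N=q(q^2-1)/2$ vertices on each side. Its girth is at least $4\log_pq-\log_p4$, and its nontrivial eigenvalues have absolute value at most $2\sqrt p$. For each $p$ there are infinitely many such $q$.

Put $K=p+1$ and $n=\log N$, and identify each side with a set $U$. The generators give permutations $g_1,\dots,g_K$ of $U$, efficiently computable in both directions, such that the edges are the pairs $(u,g_c(u))$. We call $c$ the *color* of this edge. Each edge has exactly one color. Define
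$$\Delta=\min\left\{1+K^{2\ell/n},\ K2^{\ell-n}+2\sqrt K\right\}.$$

**Lemma 3.1.** Every induced subgraph with at most $2^\ell$ vertices on each side has an orientation with all out-degrees at most $\Delta$.

*Proof.* It suffices to show that every nonempty such subgraph has minimum degree $d\le\Delta$. We can then repeatedly remove a vertex of minimum degree and direct its remaining edges outward. Assume $d\ge2$.

Write the girth as $2h$. Since $q\ge p^4$,
$$h-1\ge 2\log_pq-2\ge\tfrac32\log_pq\ge\frac{n}{2\log K}.$$
From any vertex there are at least $(d-1)^{h-1}$ non-backtracking paths of length $h-1$. Their endpoints are distinct and lie on one side. Thus $(d-1)^{h-1}\le2^\ell$, and $d\le1+K^{2\ell/n}$.

If the sides have sizes $a\le b$, the expander mixing lemma gives $db\le Kab/N+2\sqrt{Kab}$. Dividing by $b$ gives the other bound. ∎

Fix $m\ge2$. Let $\xi=1/(16m)$ and $r=\lceil\log m\rceil$, and let $M\ge16m$ be a power of two. For $i\in[m]$ and $c\in[K]$, let $T_{i,c}$ be the permutation of $U^r$ that applies $g_c$ to exactly those coordinates at which the binary expansion of $i-1$ has a one.

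Let $\Phi$ be an $m$-wise independent family of uniform hash functions $U^r\to[M]$. For example, take polynomials of degree less than $m$ over a large enough binary field and truncate their values. The input domain is $X=[K]\times\Phi$.

> **Algorithm 1.** The randomizer $\mathcal R$ on input $x=(c,\phi)$.
>
> 1. Draw $u$ uniformly from $U^r$.
> 2. With probability $1-\xi$, set $(\hat c,w)=(c,\phi(u))$. Otherwise draw $(\hat c,w)$ uniformly from $[K]\times[M]$.
> 3. Output $y_i=(T_{i,\hat c}(u),w)$ for $i\in[m]$.

Each report has $t=rn+\log M$ bits, up to rounding. For an input $x=(c,\phi)$ we define $m+1$ efficient tests:

- A pair $(v,w)$ is *$i$-valid* if $\phi(T_{i,c}^{-1}(v))=w$.
- A tuple $((v_i,w_i))_{i\in[m]}$ is *valid* if $v_2=T_{2,c}(v_1)$.

Each view of $\mathcal R(x)$ passes its test with probability at least $1-\xi$. A fixed tuple is valid for at most one color $c$.

**Lemma 3.2.** Each report of $\mathcal R$ is deletion $\varepsilon_1$-DP and the tuple is deletion $\varepsilon$-DP, where $\varepsilon_1=\ln M$ and $\varepsilon=\ln(KM)$. The reference distributions are efficiently samplable and the density ratios are efficiently computable.

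*Proof.* Let $\rho$ be the output law when $(\hat c,w)$ is always drawn uniformly. The tuple determines $(u,\hat c,w)$, so its density relative to $\rho$ is
$$\xi+(1-\xi)KM\cdot\mathbf 1[(\hat c,w)=(c,\phi(u))].$$
Each marginal of $\rho$ is uniform. Relative to it, $y_i$ has density $\xi+(1-\xi)M\cdot\mathbf 1[y_i\text{ is }i\text{-valid}]$. The claims follow because $\xi\ge1/M$. ∎

Call an encoding *accurate* if, on every input, each of its $m+1$ decoders passes the corresponding test with probability at least $1-2\xi$. This holds whenever each decoded view is computationally indistinguishable from the original with advantage at most $\xi$.

**Lemma 3.3.** Consider an accurate $\ell$-bit encoding of $\mathcal R$. Suppose its single views are deletion $(\varepsilon_1',\xi)$-DP and its joint view is deletion $(\varepsilon',\xi)$-DP, where $\varepsilon'\le\varepsilon+(m-1)\varepsilon_1-\ln4$. Then
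$$\Delta\ge \frac{e^{\varepsilon-\varepsilon_1'}}{4m^2}.\tag{1}$$

*Proof.* Write $D_i(\omega,s_i)=(v_i,w_i)$. Fix $\omega$. For each pair $\{i,j\}$, choose a position $b$ at which the binary expansions of $i-1$ and $j-1$ differ. The coordinates $(v_i)_b$ and $(v_j)_b$ each take at most $2^\ell$ values. Place the values for the index with bit zero on the left side of the graph, and those for the other index on the right. Orient the induced subgraph by Lemma 3.1.

Let $C_i(\omega,s_i)$ be the set of colors of the edges leaving the relevant coordinate of $v_i$, taken over the $m-1$ orientations involving $i$. Then $|C_i|\le(m-1)\Delta$.

Draw $x=(c,\phi)$ uniformly, run the encoding, and put $u_i=T_{i,c}^{-1}(v_i)$. Define the following events:

- $E_i$: $c\in C_i$ and $\phi(u_i)=w_i$.
- $E$: all $m+1$ tests pass and $u_1,\dots,u_m$ are distinct.

If all tests pass, one of these events occurs. Indeed, if $u_i=u_j$ for some $i\ne j$, then $(v_i)_b$ and $(v_j)_b$ are joined by an edge of color $c$. That edge leaves one of its endpoints, so $c\in C_i\cup C_j$.

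For a fixed value of the $i$-th single view, the fraction of inputs satisfying $E_i$ is at most $(m-1)\Delta/(KM)$. Apply Definition 2.1 to each input and average. Since the reference distribution does not depend on the input,
$$\Pr[E_i]\le(m-1)\Delta e^{\varepsilon_1'-\varepsilon}+\xi.\tag{2}$$

For a fixed value of the joint view, the output of $D$ is valid for at most one color. That color determines $u_1,\dots,u_m$. If these points are distinct, a fraction $M^{-m}$ of $\Phi$ takes the prescribed values on them. Hence
$$\Pr[E]\le \frac{e^{\varepsilon'}}{KM^m}+\xi\le\frac14+\xi.$$

All tests pass with probability at least $1-2(m+1)\xi$. Therefore
$$m(m-1)\Delta e^{\varepsilon_1'-\varepsilon}\ge\tfrac34-3(m+1)\xi\ge\tfrac14.\qquad∎$$

**Theorem 3.4.** Suppose an accurate $\ell$-bit encoding of $\mathcal R$ has deletion $(\varepsilon_1',\xi)$-DP single views and a deletion $(\varepsilon',\xi)$-DP joint view, with $\varepsilon'\le\varepsilon+(m-1)\varepsilon_1-\ln4$. Then
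$$\ell\ge\frac n2\cdot\frac{\varepsilon-\varepsilon_1'-\ln(8m^2)}{\varepsilon-\varepsilon_1}.\tag{3}$$
If also $\varepsilon_1'\le(\varepsilon+\varepsilon_1)/2-\ln(16m^2)$, then
$$\ell\ge n-(\varepsilon_1'-\varepsilon_1)\log e-\log(8m^2).\tag{4}$$
For $m=2$, the right side of (4) equals $t-\varepsilon_1'\log e-5$.

*Proof.* Let $\kappa$ be the right side of (1), and recall that $\ln K=\varepsilon-\varepsilon_1$. If $\kappa<2$, then (3) is trivial. Otherwise $K^{2\ell/n}\ge\kappa-1\ge\kappa/2$, which gives (3). The additional hypothesis says that $\kappa\ge4\sqrt K$. In that case $K2^{\ell-n}\ge\kappa/2$, which gives (4). ∎

Fixing $m,K,M$ and letting $q$ grow gives the two alternatives stated in the introduction.

### 3.1 Memoized randomizers

Take $m=2$, so that $\xi=1/32$. Let $\mathcal R_{\rm mem}$ run Algorithm 1 once and store $(y_1,y_2)$ as its permanent response. At each collection it draws a fresh uniform $i\in\{1,2\}$ and sends $(i,y_i)$. Each report is deletion $\varepsilon_1$-DP, and any number of reports are jointly deletion $\varepsilon$-DP.

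Consider the test that accepts two reports when they have the form $(1,y_1),(2,y_2)$ and $(y_1,y_2)$ passes all three validity tests.

**Corollary 3.5.** Suppose an $\ell$-bit encoding of two reports of $\mathcal R_{\rm mem}$ has separate decoding and, on every input, changes the acceptance probability of this test by at most $1/32$. If its single views are deletion $(\varepsilon_1',1/32)$-DP, then the conclusions of Theorem 3.4 hold with $m=2$. No assumption on joint privacy is needed.

*Proof.* The original reports pass with probability at least $31/128$, so the decoded reports pass with probability at least $27/128$. Discard the labels and define $E_1,E_2$ as above. Passing implies $u_1=u_2$, and hence $E_1$ or $E_2$. By (2),
$$27/128\le2\Delta e^{\varepsilon_1'-\varepsilon}+1/16 .$$
This implies (1), which is all that the proof of Theorem 3.4 uses. ∎

### 3.2 Matching schemes

We now verify that both alternatives are attainable. Let an $m$-report randomizer be deletion $\varepsilon$-DP relative to $\rho$. Let its $i$-th report be deletion $\varepsilon_1$-DP relative to the marginal $\rho_i$, where $\varepsilon_1\le\varepsilon$. Assume that the corresponding density ratios $L_x$ and $L_{x,i}$ are efficiently computable, and that $\rho$ and $\rho(\cdot\mid y_1)$ are efficiently samplable. Algorithm 1 has these properties.

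**Proposition 3.6.** Let $G$ be a PRG that fools, with advantage at most $\beta\le e^{-2\varepsilon}/2$, circuits large enough to run these procedures and a test of size $T$. There are encodings with at most two seeds per message whose single and joint deletion guarantees are
$$(\varepsilon_1',\varepsilon')=(\varepsilon,\varepsilon)\qquad\text{and}\qquad(\varepsilon_1',\varepsilon')=(\varepsilon_1,\ \varepsilon+(m-1)\varepsilon_1),$$
respectively, up to an additive $O(me^{2\varepsilon}\beta)$. In both, tests of size $T$ distinguish a decoded view from the original with advantage $O(e^{2\varepsilon}\beta)$. The first encoding has separate decoding.

*Proof.* We follow the analysis of [FT21], starting with the second encoding. Independently for each $i$, draw a seed $\sigma_i$ with weight $L_{x,i}(y_i)$, where $y_i$ is sampled from $\rho_i$ using the bits $G(\sigma_i)$. Then draw a seed $\sigma$ with weight $L_x(\tilde y)/L_{x,1}(y_1)$, where $\tilde y$ is sampled from $\rho(\cdot\mid y_1)$ using $G(\sigma)$. Message $i$ consists of $\sigma_i$ and one of $m$ uniformly random XOR shares of $\sigma$. Decoder $D_i$ outputs $y_i$, and $D$ outputs $\tilde y$.

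Every weight is at most $e^{2\varepsilon}$ and has mean one under true randomness. Integrating over threshold tests shows that its mean over seeds is $1\pm e^{2\varepsilon}\beta$. Up to these normalizing factors, message $i$ has density $L_{x,i}(y_i)$ relative to the uniform distribution. Likewise, the messages together have density $L_x(\tilde y)\prod_{i\ge2}L_{x,i}(y_i)$. This proves privacy.

Up to two normalizing factors, a test $F$ accepts $\tilde y$ with probability equal to the mean of $L_x(\tilde y)F(\tilde y)$ over uniform $(\sigma_1,\sigma)$. Replacing the two outputs of $G$ by true randomness changes this mean by at most $2e^\varepsilon\beta$ and yields the original acceptance probability. Single views are handled in the same way.

For the first encoding, draw one seed for $\rho$ with weight $L_x$ and put it in every message. The same analysis applies. ∎

## 4 Frequency Estimation with Memoization

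Fix $0<\alpha_0<\alpha_1<1$ and $0<\eta_0<\eta_1<1$. Implicit constants in this section may depend on these four numbers.

An input is a set $x\subseteq[k]$ of size at most two, namely the support of a Bloom filter with two hash functions. The empty input represents deletion; Remark 4.6 dispenses with it. Independently for each $j\in[k]$, RAPPOR draws a permanent bit $z_j\sim\mathrm{Bernoulli}(\alpha_{\mathbf 1[j\in x]})$. Given $z_j$, the report bits $y_j$ and $y_j'$ are independent $\mathrm{Bernoulli}(\eta_{z_j})$ variables.

Let $\nu_1$ and $\nu_0$ be the laws of $(y_j,y_j')$ for $j\in x$ and $j\notin x$, respectively. Under $\nu_0$, the mean of each bit and the correlation of the two bits are
$$\bar\alpha=(1-\alpha_0)\eta_0+\alpha_0\eta_1,\qquad \theta=\frac{(\eta_1-\eta_0)^2\alpha_0(1-\alpha_0)}{\bar\alpha(1-\bar\alpha)}\in(0,1).$$
Let $W(\cdot\mid a)$ be the law of either bit under $\nu_0$, given that the other equals $a$. This kernel keeps $a$ with probability $\theta$ and otherwise draws a fresh $\mathrm{Bernoulli}(\bar\alpha)$ bit.

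Put $\lambda=\nu_1/\nu_0$ and $\bar\lambda(a)=\sum_bW(b\mid a)\lambda(a,b)$. The densities of two reports and of one report, relative to the empty input, are
$$\lambda_x(y,y')=\prod_{j\in x}\lambda(y_j,y_j'),\qquad\bar\lambda_x(y)=\prod_{j\in x}\bar\lambda(y_j).$$
Both lie between positive constants.

The least error probability in distinguishing distributions $P$ and $Q$ under the prior $(1-u,u)$ is
$$\mathrm{err}_u(P,Q)=\sum_s\min\{(1-u)P(s),\,uQ(s)\}.$$

**Definition 4.1.** An encoding $(\omega,s,s')$ with separate decoding $y=D_1(\omega,s)$, $y'=D_2(\omega,s')$ is *$\gamma$-lossless* if it has the following properties.

- **Utility.** For every input and every $J\subseteq[k]$ with $|J|\le3$, the law of $(y_J,y_J')$ is within total variation distance $\gamma$ of its law under RAPPOR.
- **Privacy.** For each of the three views, any two inputs and every $u\in[0,1]$, the value of $\mathrm{err}_u$ is at least its value for the corresponding view of RAPPOR, minus $\gamma$.

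We write $\mu_x$ for the law of $(\omega,s,s')$ on input $x$, and put $\mu=\mu_\emptyset$.

### 4.1 A lower bound

We first show that a lossless encoding must have nearly the form used in [FT21]: a fixed distribution on messages, reweighted by the density of the decoded report.

**Lemma 4.2.** Let $P,Q$ be distributions on $S$, and let $F:S\to Z$. Let $P_0,Q_0$ be distributions on $Z$ with $P_0=fQ_0$ and $0\le f\le\Lambda$. Suppose the images of $P,Q$ under $F$ are within total variation distance $\gamma$ of $P_0,Q_0$, respectively. Suppose also that $\mathrm{err}_u(P,Q)\ge\mathrm{err}_u(P_0,Q_0)-\gamma$ for all $u$. Then
$$\sum_s|P(s)-f(F(s))Q(s)|\le(1+\Lambda)\sqrt{8\gamma}.$$

*Proof.* Omit points where $P+Q=0$, and define
$$A(P,Q)=\sum\frac{PQ}{P+Q}=2\int_0^1\mathrm{err}_u(P,Q)\,du .$$
By hypothesis, $A(P,Q)\ge A(P_0,Q_0)-2\gamma$. Write $f$ also for $f\circ F$, and put $h=f/(1+f)$. Completing the square gives
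$$\sum\left(P(1-h)^2+Qh^2\right)=A(P,Q)+\sum\frac{(P-fQ)^2}{(1+f)^2(P+Q)}.$$
The left side is within $2\gamma$ of the same expression for $P_0,Q_0$, which equals $A(P_0,Q_0)$. The last sum is therefore at most $4\gamma$. Now apply Cauchy–Schwarz, using $\sum(P+Q)=2$. ∎

Comparing the single views with the joint view now determines how one report behaves given the other *message*.

**Lemma 4.3.** For a $\gamma$-lossless encoding with $\gamma\le1$, there is $\tau=O(\sqrt\gamma)$ such that the following hold under $\mu$ for every two-element set $J$. The law of $y_J$ is within total variation distance $\tau$ of $\mathrm{Bernoulli}(\bar\alpha)^{\otimes2}$, and
$$\mathbb E\,\mathrm{TV}\!\left(\mathrm{Law}(y_J'\mid\omega,s),\,W^{\otimes2}(\cdot\mid y_J)\right)\le\tau.\tag{5}$$
The same statements hold with the two messages exchanged.

*Proof.* The first claim follows from utility. For (5), apply Lemma 4.2 to the inputs $x$ and $\emptyset$, with $F$ returning the decoded coordinates in $x$. Restricting a RAPPOR view to those coordinates does not change $\mathrm{err}_u$, since its density depends only on them. For the joint view and the first view we obtain
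$$\begin{aligned}\sum_{\omega,s,s'}|\mu_x(\omega,s,s')-\lambda_x(y,y')\mu(\omega,s,s')|&=O(\sqrt\gamma),\\ \sum_{\omega,s}|\mu_x(\omega,s)-\bar\lambda_x(y)\mu(\omega,s)|&=O(\sqrt\gamma).\end{aligned}\tag{6}$$
Sum out $s'$ in the first line and use the triangle inequality. This gives
$$\mathbb E_\mu\left|\mathbb E_\mu[\lambda_x(y,y')\mid\omega,s]-\bar\lambda_x(y)\right|=O(\sqrt\gamma).\tag{7}$$
For $x\subseteq J$, the two terms in (7) are the expectations of $\lambda_x(y,\cdot)$ under the two distributions in (5).

We claim that $\lambda(a,0)<\lambda(a,1)$ for each $a$. Under the empty input, $\lambda(a,b)$ is the conditional expectation, given $(y_j,y_j')=(a,b)$, of
$$z_j\frac{\alpha_1}{\alpha_0}+(1-z_j)\frac{1-\alpha_1}{1-\alpha_0}.$$
This expression increases strictly with $z_j$, and the posterior probability of $z_j=1$ increases strictly with $b$.

It follows that, for each value of $y_J$, the four functions $\lambda_x(y,\cdot)$ with $x\subseteq J$ form a basis of the functions on $\{0,1\}^J$. The indicator of each point has coefficients $O(1)$ in this basis. Thus (7) implies (5). The other direction is symmetric. ∎

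The next lemma uses (5) in both directions.

**Lemma 4.4.** Suppose a distribution $\mu$ with $s,s'\in\{0,1\}^\ell$ satisfies the conclusions of Lemma 4.3 with parameter $\tau$. If $n=\log\min\{k,1/\tau\}\ge2$, then
$$\ell\ge\frac{n^2}{4\log(1/\theta)}-O(n\log n).$$

*Proof.* Put $c=\log(1/\theta)$ and $L=\lfloor n/(2c)\rfloor+2$.

*The walk.* Draw $(\omega,s_0)$ from the law of the first view. Given $\omega$, generate a Markov chain $s_0,\dots,s_L$ as follows. For even $a$, draw $s_{a+1}$ from the conditional law of the second message, given that the first is $s_a$. For odd $a$, exchange the roles. Each consecutive pair, together with $\omega$, then has law $\mu$ in the appropriate order.

Let $y^a$ be the decoding of $s_a$, and put
$$Y_j^a=\frac{y_j^a-\bar\alpha}{\sqrt{\bar\alpha(1-\bar\alpha)}}.$$
We call the stationary two-state chain with kernel $W$ the *ideal chain*. Its standardized values satisfy $\mathbb E[Y^aY^b]=\theta^{|a-b|}$.

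For $|J|=2$, the trajectory $(y_J^0,\dots,y_J^L)$ is within total variation distance $(L+1)\tau$ of two independent ideal chains. To see this, couple the initial values and then each step maximally. By (5), the probability that the first disagreement occurs at any given step is at most $\tau$.

Let $Z$ be the average over $j\in[k]$ of a function of the trajectory of coordinate $j$. Suppose the function is bounded by $O(1)$ and has mean $z$ under the ideal chain. Expanding the square and treating each pair of coordinates separately gives
$$\mathbb E(Z-z)^2=O(1/k+L\tau)=O(n2^{-n}).\tag{8}$$

*The information in one step.* Fix $2\le a\le L$, let $d=L-a$, and put
$$I_a=I(s_a;s_L\mid\omega,s_{a-1}).$$
Conditioned on $(\omega,s_{a-1})$, the message $s_{a-2}$ has the same law as $s_a$ and is independent of $s_L$. Hence
$$I_a=D_{\rm KL}\big(\mathrm{Law}(\omega,s_{a-1},s_a,s_L)\,\big\|\,\mathrm{Law}(\omega,s_{a-1},s_{a-2},s_L)\big).$$

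We distinguish these laws using the statistic
$$Z=\frac1k\sum_{j=1}^k(Y_j^a-\theta Y_j^{a-1})Y_j^L .$$
Its ideal mean is $\theta^d(1-\theta^2)$. The messages $s_a$ and $s_{a-2}$ use the same decoder, so under the second law $Y^a$ is replaced by $Y^{a-2}$. The ideal mean then becomes $\theta^{d+2}-\theta\cdot\theta^{d+1}=0$.

By (8) and Markov's inequality, the event $Z\ge\theta^d(1-\theta^2)/2$ has probability at least $1-p_d$ under the first law and at most $p_d$ under the second. Here $p_d=Cn2^{-n}\theta^{-2d}$ for a constant $C$. If $p_d<1$, data processing gives
$$I_a\ge(1-p_d)\log(1/p_d)-1\ge\log(1/p_d)-2.$$
The final bound also holds trivially when $p_d\ge1$. Thus
$$I_a\ge n-2cd-O(\log n).\tag{9}$$

*Summing over the steps.* By the Markov property,
$$I_a=H(s_L\mid\omega,s_{a-1})-H(s_L\mid\omega,s_a).$$
The sum telescopes, and (9) yields
$$\ell\ge H(s_L\mid\omega,s_1)=\sum_{a=2}^LI_a\ge\sum_{d=0}^{\lfloor n/(2c)\rfloor}(n-2cd)-O(n\log n)\ge\frac{n^2}{4c}-O(n\log n).\qquad∎$$

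Lemmas 4.3 and 4.4 give the lower bound. The constant in $\tau=O(\sqrt\gamma)$ changes $n$ by $O(1)$, which the error term absorbs.

**Theorem 4.5.** Let $n=\log\min\{k,\gamma^{-1/2}\}\ge2$. Every $\gamma$-lossless $\ell$-bit encoding of two RAPPOR reports satisfies
$$\ell\ge\frac{n^2}{4\log(1/\theta)}-O(n\log n).$$

**Remark 4.6.** If the encoding is defined only on nonempty inputs, the bound holds with $n=\frac12\log\min\{k,1/\gamma\}$. Set $\mu=\frac1k\sum_j\mu_{\{j\}}$. Lemma 4.2, applied on the coordinates $x\cup\{j\}$, gives
$$\|\lambda_{\{j\}}\mu_x-\lambda_x\mu_{\{j\}}\|_1=O(\sqrt\gamma).$$
By utility, $\hat\lambda=\frac1k\sum_j\lambda_{\{j\}}$ satisfies $\mathbb E_{\mu_x}(\hat\lambda-1)^2=O(\gamma+1/k)$. Averaging over $j$ therefore gives the first line of (6) with error $O(\sqrt\gamma+k^{-1/2})$. The same argument applies to the single views. The two-coordinate marginals of $\mu$ have error at most $\gamma+2/k$. The rest of the proof is unchanged.

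### 4.2 Pairwise-independent memoization

Lemma 4.3 indicates what an encoding needs: two messages such that, given either one, the other decodes to a pairwise-independent noisy copy of it. We obtain these from low-degree polynomials.

Suppose $\theta=\prod_{i=1}^r a_i/p_i$, where the $p_i$ are primes, not necessarily distinct, and $1\le a_i<p_i$ are integers. We regard this factorization as fixed.

Let $M=\Theta(k^2/\gamma^2)$ be a power of two, with a sufficiently large implicit constant. For each $i$, let $\mathbb K_i$ be the smallest field of characteristic $p_i$ with at least $kM$ elements. Identify $[k]\times[M]$ with a subset of each $\mathbb K_i$.

Let $V_i$ be the additive group of functions $u\mapsto A(u)+uB(u)$ on $\mathbb K_i$. Here $A$ and $B$ are polynomials with coefficients in $\mathbb K_i$, of degree at most $a_i$ in the coordinates of $u$ over $\mathbb F_{p_i}$. An element of $V_i$ is described by $O(\log^{a_i+1}(k/\gamma))$ bits.

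Let $\iota_i$ be the bijection from $\mathbb K_i$ to the multiples of $1/|\mathbb K_i|$ in $[0,1)$ that reads coordinates as base-$p_i$ digits. For $P=(P_1,\dots,P_r)\in\prod_iV_i$, define
$$b_P(u)=\mathbf 1\Big[\Big(\sum_i\iota_i(P_i(u))\Big)\bmod1<\bar\alpha\Big].$$

> **Algorithm 2.** Encoding two RAPPOR reports on input $x$.
>
> 1. Draw a $5$-wise independent uniform hash function $h:[k]\to[M]$.
> 2. Independently for each $i$, draw a uniform $P_i\in V_i$, a uniform $\mathbb F_{p_i}$-affine map $f_i:\mathbb K_i\to\mathbb F_{p_i}$, and a uniform $\mathbb K_i$-affine map $g_i:\mathbb K_i\to\mathbb K_i$. Set
> $$P_i'=P_i+g_i\prod_{e=0}^{a_i-1}(f_i-e).$$
> 3. Define the decoded reports by $y_j=b_P(j,h(j))$ and $y_j'=b_{P'}(j,h(j))$.
> 4. With probability $\lambda_x(y,y')/(\alpha_1/\alpha_0)^2$, send $s=(h,P)$ and $s'=(h,P')$. Otherwise return to step 2.

**Lemma 4.7.** The pair $(P,P')$ drawn in step 2 has the following properties.

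1. It has the same law as $(P',P)$.
2. Given $P$, the bits $b_{P'}(u)$ are pairwise independent. The law of each is within total variation distance $1/M$ of $W(\cdot\mid b_P(u))$.
3. The pairs $(b_P(u),b_{P'}(u))$ are pairwise independent and identically distributed. Their common law is within total variation distance $2/M$ of $\nu_0$.

*Proof.* The increment $P_i'-P_i$ lies in $V_i$, is independent of the uniform element $P_i$, and has the same law as its negative. This proves the first claim.

At two distinct points, the two values of $f_i$ and the two values of $g_i$ are independent and uniform. So, independently at the two points, the value of $P_i$ is kept with probability $a_i/p_i$ and is otherwise redrawn uniformly. All $r$ values are kept with probability $\theta$. If any is redrawn, the sum defining $b_{P'}(u)$ contains an independent uniform term on a grid of spacing at most $1/M$. The bit then has mean $\bar\alpha\pm1/M$. This proves the second claim.

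Since $V_i$ contains all $\mathbb K_i$-affine maps, the values of $P_i$ at two distinct points are independent and uniform. Together with the preceding paragraph, this proves the third claim. ∎

**Theorem 4.8.** Suppose $\theta=\prod_i a_i/p_i$ as above, let $a=\max_ia_i$, and let $0<\gamma<1/2$. Algorithm 2 is $\gamma$-lossless, sends $O(\log^{a+1}(k/\gamma))$ bits per message, and runs in expected time $\mathrm{polylog}(k/\gamma)$. It uses no shared randomness. The pure privacy parameter of each view exceeds that of RAPPOR by at most $\gamma$.

If $h$ is instead a uniformly random function supplied as shared randomness, then in addition the entire decoded pair $(y,y')$ is within total variation distance $\gamma$ of RAPPOR.

*Proof.* The function $h$ takes $5\log M$ bits, so the message length is as claimed. Let $\mu$ be the law of one trial before the acceptance step. The output law is $\mu_x=\lambda_x\mu/Z_x$, where $Z_x=\mathbb E_\mu\lambda_x$. Here we use Lemma 4.7(3), which shows that $\mathbb E_\mu[\lambda_x\mid h]$ does not depend on $h$.

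Let $\hat\nu_j$ be the empirical law of $(b_P(u),b_{P'}(u))$ over $u\in\{j\}\times[M]$. By Lemma 4.7(3), each of its four probabilities has variance at most $1/(4M)$. Hence
$$\mathbb E\,\mathrm{TV}(\hat\nu_j,\nu_0)\le 2/M+1/\sqrt M\le3/\sqrt M .$$
Let $J$ be a set on which the values of $h$ are independent. Given $(P,P')$, the pairs $(y_j,y_j')$ for $j\in J$ are independent with laws $\hat\nu_j$. Therefore
$$\mathrm{TV}\big(\mathrm{Law}_\mu(y_J,y_J'),\,\nu_0^{\otimes J}\big)\le3|J|/\sqrt M.\tag{10}$$

In particular, $Z_x=1+O(M^{-1/2})$. The algorithm thus makes $O(1)$ trials in expectation, and each trial evaluates only the coordinates in $x$. Applying (10) to $J\cup x$ and reweighting by the bounded function $\lambda_x/Z_x$ proves utility. For fully random $h$, we may take $J=[k]$.

Relative to $\mu$, the joint view has density $\lambda_x(y,y')+O(M^{-1/2})$. The points $(j,h(j))$ for $j\in x$ are distinct. By Lemma 4.7(2), the first view therefore has density
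$$\mathbb E_\mu[\lambda_x\mid h,P]/Z_x=\bar\lambda_x(y)+O(M^{-1/2}).$$
By Lemma 4.7(1), the second view satisfies the analogous estimate. These estimates hold pointwise, and the densities are bounded below by a positive constant. So the pure privacy parameters increase by $O(M^{-1/2})$.

Finally, for inputs $x,x'$, the value of $\mathrm{err}_u$ for the joint view is
$$\mathbb E_\mu\min\{(1-u)\lambda_x,\,u\lambda_{x'}\}+O(M^{-1/2}).$$
By (10) on $x\cup x'$, this is within $O(M^{-1/2})$ of its value for RAPPOR. The same argument with $\bar\lambda$ handles the single views. ∎

**Corollary 4.9.** If $1/\theta$ is an integer and $\gamma=k^{-b}$ for a constant $b>0$, then the least message length of a $\gamma$-lossless encoding of two RAPPOR reports is $\Theta(\log^2k)$, with or without shared randomness.

**Remark 4.10.** The extra logarithm is the cost of protecting all three views. If only the joint view needs protection, take one uniform affine function $P$ over $\mathbb K_1$ and divide $[0,1)$ into four intervals with lengths given by $\nu_0$. Decode $(y_j,y_j')$ from the interval containing $\iota_1(P(j,h(j)))$, accept as in step 4, and send $(h,P)$ twice. The proof above applies to utility and to the joint view, with $O(\log(k/\gamma))$ bits. Two intervals similarly encode a single report.

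The parameters $(\alpha_0,\eta_0,\eta_1)=(\frac14,\frac12,\frac34)$ from [EPK14] give $\theta=1/21$, so Corollary 4.9 applies. The Chrome parameters $(\frac38,\frac12,\frac34)$ recorded in [BL26] give $\theta=\frac3{13}\cdot\frac5{19}$. For these, at polynomially small loss, our bounds are $\Omega(\log^2k)$ and $O(\log^6k)$. We do not determine the optimal length for general $\theta$, or for RAPPOR encodings that need only preserve the two pure privacy parameters.
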